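# The Size of SCTL Certificates: Merge Rules, Sharing and Cycle Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequent calculus SCTL of Jiang, Liu, Dowek and Ji certifies temporal properties of a finite Kripke model. It keeps co-inductive proofs finite by merging a sequent with one of its ancestors. We ask how large its certificates must be when subproofs may be shared and unused hypotheses dropped. The answer is governed by the cycle rank $\mathrm{cr}$ of the model. On every sufficiently large model with $n$ states, all reachable, every such proof of an invariant has at least $2^{\mathrm{cr}/(\log n)^{60}}$ sequents. Conversely, $2^{\mathrm{cr}}$ sequents per subformula instance suffice for any valid formula. If each merge must refer to one fixed ancestor, the lower bound becomes $2^{\mathrm{cr}-1}$. With a cut rule, $n+1$ sequents per subformula instance suffice. The main tool is a vertex sampling theorem for directed graphs that contain a large well-linked set.

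## 1 Introduction

A model checker can justify a positive answer with a proof. In the calculus SCTL [12], an invariant is proved by unfolding the transition relation, and a branch is closed by a *merge* when it returns to a state recorded in its context. Proof search remembers the states it has visited, and so avoids exploring them again.

This paper asks whether the certificate can enjoy the same saving. Proof trees are obviously too large, already on acyclic models. We therefore let a proof be a directed acyclic graph, and let each sequent keep only the hypotheses it needs. A subproof can then be reused wherever its hypotheses are available. *On which models does this make certificates small?*

Our first result answers the question for all models, up to a polylogarithmic factor in the exponent. Let a model have $n$ states, all reachable from $s_0$, and cycle rank $\mathrm{cr}$. For $n$ large enough, the least size $S$ of a shared proof of $AG_x(\top)(s_0)$ satisfies
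$$2^{\mathrm{cr}/(\log n)^{60}}\ \le\ S\ \le\ n\,2^{\mathrm{cr}}+1 .$$
The lower bound holds for every invariant. The upper bound extends to every valid formula, with the number of subformula instances in place of $n$. No assumption is made on degree, symmetry or expansion.

Our second result concerns *scoped* proofs, in which a shared merge refers to the same ancestor however it is reached. Their least size lies between $2^{\mathrm{cr}-1}$ and $n2^{\mathrm{cr}}+1$.

We also observe that a cut rule removes the dependence on cycle rank. For instance, the trivial invariant of a $b$-bit shift register has a proof of size $O(4^b)$ with cut, while all its cut-free shared proofs are doubly exponential in $b$.

Rules that close a branch on an ancestor go back to local model checking [20, 21], and reuse of subtableaux was studied by Mader [16]. The closest lower bound we know is due to Carter, Ferrante and Thomborson [5]: making a complete flow graph reducible by node splitting takes exponentially many nodes. This corresponds to scoped proofs on one family of models.

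Contexts can also be read as cop positions in the entanglement game of Berwanger and Grädel [4]. That game counts the cops, whereas we allow any number of cops and count the positions. Amiri, Kreutzer and Rabinovich [1] count positions in the DAG-width game, for particular graphs and a nearly optimal number of cops. We know of no earlier bound on the size of shared proofs in terms of the structure of an arbitrary model.

Section 2 defines shared proofs and Section 3 bounds their size. Sections 4 and 5 treat scoped proofs and cut, and Section 6 gives the example. Appendix A proves the sampling theorem.

## 2 SCTL with sharing

Fix a Kripke model with $n$ states and transition graph $G$, in which every state has a successor. Logarithms are in base 2.

We recall the co-inductive rules of [12]. For $\psi(s)=AR_{x,y}(\phi_1,\phi_2)(s)$ they are
$$\frac{\vdash (s/y)\phi_2\qquad \Gamma,\psi(s)\vdash\psi(s')\ \text{ for all } s'\in\mathsf{Next}(s)}{\Gamma\vdash\psi(s)}\ \mathbf{AR}\text{-}\mathsf R_1$$
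$$\frac{\vdash (s/x)\phi_1\qquad \vdash (s/y)\phi_2}{\Gamma\vdash\psi(s)}\ \mathbf{AR}\text{-}\mathsf R_2
\qquad\qquad
\frac{\psi(s)\in\Gamma}{\Gamma\vdash\psi(s)}\ \mathbf{AR}\text{-merge}.$$
The modality $EG$ has a merge rule too, and a rule $\mathbf{EG}$-$\mathsf R$ that acts like $\mathbf{AR}$-$\mathsf R_1$ on one chosen successor. We call $\mathbf{AR}$-$\mathsf R_1$ and $\mathbf{EG}$-$\mathsf R$ *unfoldings*.

All other rules have empty contexts. Their premises are smaller formulae or, for $AF$ and $EU$, the same formula at a successor. The formula $AG_x(\phi)(s)$ stands for $AR_{z,x}(\bot,\phi)(s)$.

**Definition 1 (Shared proof).** A shared proof is a finite directed acyclic graph whose nodes are labeled by sequents and are all reachable from a root. Each node follows from its children by a rule of SCTL, with one relaxation: in an unfolding, each premise $\Gamma,\psi(s)\vdash\psi(s')$ may be replaced by $\Gamma'\vdash\psi(s')$ for any $\Gamma'\subseteq\Gamma\cup\{\psi(s)\}$. The *size* of the proof is its number of nodes.

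Every SCTL proof is a shared proof. Conversely, unraveling a shared proof and restoring the dropped hypotheses gives an SCTL proof. The formulae in a context differ only by their state, so we identify a context with a set of states.

A nonempty set of vertices is *strongly connected* if the graph it induces is. A *component* is a maximal such set.

**Definition 2 (Cycle rank [9]).** If $G$ is acyclic, $\mathrm{cr}(G)=0$. If $G$ is strongly connected and has a cycle, $\mathrm{cr}(G)=1+\min_v\mathrm{cr}(G-v)$. Otherwise $\mathrm{cr}(G)$ is the largest cycle rank of a component.

Deleting a vertex lowers the cycle rank by at most one.

## 3 The size of shared proofs

### 3.1 Upper bound

Let $\mathrm{cl}(\phi)$ be the least set of formulae that contains $\phi$ and is closed under passing from the conclusion of a rule to a premise. These are the *subformula instances* of $\phi$. If each subformula has at most $w$ free variables, there are at most $|\phi|\,n^{w+1}$ of them.

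**Theorem 1 (Upper bound).** *Every valid closed formula $\phi$ has a shared proof of size at most $|\mathrm{cl}(\phi)|\,2^{\mathrm{cr}(G)}$. For $AG_x(\top)(s_0)$, size $n2^{\mathrm{cr}(G)}+1$ suffices.*

*Proof.* In each component $C$ that has a cycle, choose a *pivot* attaining the minimum in Definition 2. Delete it and continue recursively in what remains of $C$. Each state $v$ belongs to a chain of at most $\mathrm{cr}(G)$ of the sets $C$ so obtained. Let $\mathrm{Piv}(v)$ be the set of their pivots.

For each valid formula of $\mathrm{cl}(\phi)$ that does not start with $AR$ or $EG$, create one node. Justify it by the last rule of an SCTL proof of least height.

For each other valid formula $\psi(v)\in\mathrm{cl}(\phi)$ and each $\Gamma\subseteq\mathrm{Piv}(v)$, create a node $\Gamma\vdash\psi(v)$. Use a merge if $v\in\Gamma$. Otherwise use $\mathbf{AR}$-$\mathsf R_2$ if it applies with valid premises. In the remaining case use an unfolding with valid premises, and give the premise $\psi(u)$ the context $(\Gamma\cup\{v\})\cap\mathrm{Piv}(u)$.

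We check that this graph is acyclic. Along a cycle the size of the formula would be constant. For $AF$ and $EU$ the least proof height decreases, so a cycle consists of unfoldings, and its states form a closed walk. Let $C$ be the smallest set of the decomposition containing this walk. By minimality, the walk visits the pivot $p$ of $C$. Once unfolded, $p$ stays in the context as long as the walk stays in $C$. The next visit to $p$ is thus a merge, a contradiction.

It remains to keep the nodes reachable from $\vdash\phi$. ∎

### 3.2 Lower bound

A set $W$ of vertices is *well-linked* if, for all $A,B\subseteq W$ with $|A|=|B|$, there are $|A|$ vertex-disjoint paths from $A$ to $B$. The next proposition is standard; see [19, 11].

**Proposition 1 (Cycle rank and well-linked sets).** *If the largest well-linked set of $G$ has size $k$, then $\mathrm{cr}(G)\le k(\log n+1)$.*

*Proof.* Let $C$ be a set of vertices. Call a subset *big* if it is strongly connected and has more than $|C|/2$ elements. Let $W$ be a smallest set meeting all big sets.

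Suppose $W$ is not well-linked. By Menger's theorem there are $A,B\subseteq W$ and a set $X$, with $|X|<|A|=|B|$, that meets all paths from $A$ to $B$. The set $(W\setminus A)\cup X$ is smaller than $W$, so some big set avoids $X$ and meets $A$. Likewise, some big set avoids $X$ and meets $B$. These two sets intersect, which gives a path from $A$ to $B$ avoiding $X$, a contradiction.

Thus deleting at most $k$ vertices from $C$ leaves components of size at most $|C|/2$. The bound follows by induction. ∎

The main ingredient is the following sampling theorem. Given a short list of vertex sets, it finds a part of the graph that none of the listed sets contained in it can break up.

**Proposition 2 (Sampling).** *Let $n$ be large enough and $L=\lceil\log n\rceil$. Let $G$ be a directed graph with $n$ vertices, all reachable from $s_0$, that has a well-linked set of size $k\ge L^{58}$. Let $\mathcal F$ be a family of at most $2^{k/L^{57}}$ vertex sets. Then there are a set $U\ni s_0$ and a probability measure $\mu$ on $U$ such that:*

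1. *every vertex of $U$ is reachable from $s_0$ within $U$;*
2. *for each $\Gamma\in\mathcal F$ with $\Gamma\subseteq U$, some strongly connected subset of $U\setminus\Gamma$ has measure greater than $1/2$.*

*Proof.* The set $U$ is built from random pieces of a closed walk through the well-linked set. The full proof is in Appendix A. ∎

**Theorem 2 (Lower bound).** *There is a constant $n_0$ such that, if the model has $n\ge n_0$ states, all reachable from $s_0$, then every shared proof of a sequent $\vdash AG_x(\phi)(s_0)$ has size at least $2^{\mathrm{cr}(G)/(\log n)^{60}}$.*

*Proof.* Let $k$ be as in Proposition 1. If $k<L^{58}$, the claimed bound is at most 2 and holds trivially. Otherwise it suffices to show that the size exceeds $2^{k/L^{57}}$. Suppose it does not.

Write $\psi(v)=AG_x(\phi)(v)$. Apply Proposition 2 to the family of sets $\Gamma\cup\{v\}$, where $\Gamma\vdash\psi(v)$ ranges over the nodes of this form. Call such a node *alive* if

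- $\Gamma\cup\{v\}\subseteq U$ and $v\notin\Gamma$, and
- the states reachable from $v$ within $U\setminus\Gamma$ have measure greater than $1/2$.

The root is alive. Consider any alive node. It is not a merge, and $\vdash\bot$ has no proof, so it is an unfolding.

Let $B\subseteq U\setminus(\Gamma\cup\{v\})$ be strongly connected with $\mu(B)>1/2$. Two sets of measure greater than $1/2$ intersect, so $v$ reaches $B$ within $U\setminus\Gamma$. Let $u$ be the second state of a shortest such path. Then $u$ reaches all of $B$ within $U\setminus(\Gamma\cup\{v\})$. The premise $\Gamma'\vdash\psi(u)$ has $\Gamma'\subseteq\Gamma\cup\{v\}$, so it is alive.

Every alive node therefore has an alive child. This is impossible in a finite acyclic graph. ∎

**Corollary 1.** *On a class of models whose states are all reachable from $s_0$, the formula $AG_x(\top)(s_0)$ has shared proofs of quasi-polynomial size if and only if the cycle rank is polylogarithmic in $n$.*

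### 3.3 Relations with other lower bound techniques

Removing wide lines from a proof by a random restriction is a classical method [2]. The difficulty here is to find a suitable restriction in an arbitrary directed graph. Independent deletion of vertices fails, because it destroys long paths.

For Tseitin formulae, bounds valid on all undirected graphs have been obtained through grid minors [10]. Sharper bounds are known for regular resolution on graphs of bounded degree [8]. Grids cannot give Theorem 2, since an $n$-vertex graph contains no grid of side greater than $\sqrt n$.

Appendix A uses low-congestion routing [15, 18] and Karger's method of sampling by counting cuts [13, 14]. Cutting paths into segments before sampling appears in the undirected treewidth sparsifiers of Chekuri and Chuzhoy [7]. Connectivity of undirected graphs under vertex sampling is studied in [6]. What we add is a way to preserve *directed* connectivity, by comparing independent samples with one another (Proposition 8).

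## 4 SCTL with scoped merges

A shared merge may be justified by different ancestors, depending on the path by which it is reached. A format in which each merge names its ancestor does not allow this.

**Definition 3 (Scoped proof).** A node $h$ *dominates* a node $e$ if every path from the root to $e$ contains $h$. A shared proof is *scoped* if every merge is dominated by an unfolding of the same formula. We fix one such unfolding and call it the *companion* of the merge.

**Theorem 3 (Scoped proofs).** *The proofs of Theorem 1 are scoped. If all states are reachable from $s_0$, every scoped proof of $\vdash AG_x(\phi)(s_0)$ has size at least $2^{\mathrm{cr}(G)-1}$.*

The lower bound combines McNaughton's lifting of paths [17] with a halving argument like the one Gruber and Holzer use for regular expressions [11].

*Proof.* Consider a merge $\Gamma\vdash\psi(p)$ in Theorem 1, where $p$ is the pivot of $C$. On any path to this merge, the states that follow the unfolding which last put $p$ in the context lie in $C$. While the path is in $C$, no other element of $\mathrm{Piv}(p)$ enters or leaves the context. That unfolding is therefore always the node $\Gamma\setminus\{p\}\vdash\psi(p)$.

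For the lower bound, form a graph $G'$ on the unfoldings of the formulae $AG_x(\phi)(v)$. Each such node has a *forward* edge to every child that belongs to $G'$. It has a *back* edge to the companion of every child that is a merge. The target of a back edge dominates its source. Order the nodes so that forward edges go from earlier to later nodes.

An edge that enters the set of nodes dominated by $h$ must be a forward edge into $h$. This has two consequences:

- the earliest node of a strongly connected set dominates that set;
- a strongly connected set that avoids $h$, and contains a node dominated by $h$, is entirely dominated by $h$.

Now let $E$ be strongly connected in $G'$. Among its strongly connected subsets with more than $|E|/2$ nodes, choose one whose earliest node $h$ is as late as possible. Any other such subset intersects it. If that subset avoided $h$, it would be dominated by $h$, and its earliest node would be later than $h$. Hence every strongly connected subset of $E\setminus\{h\}$ has at most $|E|/2$ nodes.

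Let $C$ be strongly connected in $G$, with $\mathrm{cr}(C)\ge1$. Say that a nonempty set $E$ of nodes *covers* $C$ if its states lie in $C$ and, from each of its nodes, every transition inside $C$ is matched by an edge inside $E$. We show by induction that $|E|\ge2^{\mathrm{cr}(C)-1}$. This is clear for rank 1.

For larger rank, we may take $E$ minimal, and then $E$ is strongly connected. Choose $h$ as above and let $v$ be its state. Some component $C'$ of $C-v$ has rank at least $\mathrm{cr}(C)-1$. Every state of $C$ occurs in $E$, so the nodes of $E$ with states in $C'$ cover $C'$. A minimal cover among them is strongly connected and avoids $h$. Thus $|E|/2\ge2^{\mathrm{cr}(C)-2}$.

Finally, every walk from $s_0$ lifts to $G'$, so every component of $G$ that has a cycle is covered. ∎

## 5 SCTL with cut

Add the following rule, for a formula $\psi$ starting with $AR$ or $EG$:
$$\frac{\Gamma\vdash\psi(s)\qquad\Gamma,\psi(s)\vdash\psi(s')}{\Gamma\vdash\psi(s')}\ \text{cut}.$$
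It is admissible in SCTL: graft the left proof, with enlarged contexts, onto the merges of the right proof that use $\psi(s)$. The next statement is Bekić's elimination of fixed points [3], written in this calculus.

**Theorem 4 (Proofs with cut).** *With cut, every valid closed formula $\phi$ has a shared proof of size at most $(n+1)\,|\mathrm{cl}(\phi)|$.*

*Proof.* Formulae not starting with $AR$ or $EG$ are treated as in Theorem 1. For the others, let $v_1,\dots,v_m$ be the states at which a given $\psi$ is valid and belongs to $\mathrm{cl}(\phi)$. Put $\Gamma_i=\{v_{i+1},\dots,v_m\}$.

We derive all sequents $\Gamma_i\vdash\psi(v_j)$ by induction on $i$, with one node each. For $i=0$ they are merges. For $i\ge1$, the sequent $\Gamma_i\vdash\psi(v_i)$ follows by $\mathbf{AR}$-$\mathsf R_2$, or by an unfolding whose successor premises have context $\Gamma_{i-1}$. Cutting it against $\Gamma_{i-1}\vdash\psi(v_j)$ gives the other sequents. The last context $\Gamma_m$ is empty. ∎

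## 6 Example

**Example 1 (A shift register).** The states are the $n=2^b$ words of $b$ bits. A transition discards the first bit and appends an arbitrary bit.

Each ordered pair of states is joined by a unique walk of length $b$, and each state lies on at most $(b+1)n$ of these walks. By deleting pivots, we find at most $\mathrm{cr}(G)$ states whose removal leaves no component larger than $n/2$. At least $n^2/2$ ordered pairs then lie in no common component, so the deleted states meet at least $n^2/4$ of the walks. Hence $\mathrm{cr}(G)\ge n/(4b+4)$.

By Theorem 2, for large $b$, every shared proof of an invariant has at least $2^{2^b/b^{62}}$ sequents. Yet each state has only two successors, and by Theorem 4 the formula $AG_x(\top)(s_0)$ has a proof with cut of size $O(4^b)$. However fast a proof search decides this formula, it cannot write a cut-free certificate in time polynomial in the number of states.

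## 7 Conclusion and future work

Cycle rank determines the size of shared certificates of the trivial invariant up to a polylogarithmic factor in the exponent, and the size of scoped ones up to a factor $O(n)$. The lower bounds hold for all invariants. Memorization and weakening do not remove this cost, whereas one admissible rule does.

The exponent 60 has not been optimized, and Theorem 2 is only asymptotic. We do not know whether every shared proof of an invariant has size $2^{\Omega(\mathrm{cr})}$.

## Appendix A. Proof of the sampling theorem

Propositions 3 to 5 build a closed walk and cut it into segments that meet one another evenly. Propositions 6 to 8 show that a sparse sample of the walk cannot be broken up by a set that touches few segments. Proposition 9 shows that a set touching many segments is unlikely to lie inside the sample.

Besides Chernoff bounds, we use one external result.

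**Cut counting [14].** *In an undirected graph with $h$ vertices, nonnegative edge weights and minimum cut $\kappa_0>0$, the number of cuts of weight at most $\alpha\kappa_0$ is $h^{O(\alpha)}$, for every $\alpha\ge1$.*

Let $W$ be the well-linked set of size $k\ge L^{58}$. We call its elements *terminals*. Put
$$\ell=161,\quad J=L^2,\quad r=L^4,\quad K=L^{10},\quad D=L^{31},\quad N=\lfloor k/K\rfloor,\quad M=N/L^{14}.$$
All implicit constants are absolute, and $n$ is large.

### A.1 Shortest paths

Given positive lengths $\lambda(v)$, the length of a path is the sum of the lengths of its vertices. We write $d(u,v)$ for the least length of a path from $u$ to $v$, and $\Lambda=\sum_v\lambda(v)$.

**Proposition 3 (Routing).** *Let $(w_i)$ be a cyclic sequence in which each terminal occurs at most twice. There are positive lengths, and shortest paths $P_i$ from $w_i$ to $w_{i+1}$, such that each vertex lies on at most $c=O(L)$ of the paths.*

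*Proof.* We first show that, for any lengths,
$$\textstyle\sum_i d(w_i,w_{i+1})=O(L\Lambda).\tag{1}$$
Let $\delta=4\Lambda/k$. Any two sets of at least $k/4$ terminals are joined by at least $k/4$ disjoint paths, one of which has length at most $\delta$. So any set of at least $k/4$ terminals reaches more than $3k/4$ terminals within distance $\delta$.

Suppose a set reaches more than $3k/4$ terminals within distance $j\delta$. Then one of its halves reaches at least $k/4$ of them within $j\delta$, and hence more than $3k/4$ within $(j+1)\delta$. By repeated halving, every set of at least $k/4$ terminals contains an *out-good* terminal, meaning one that reaches more than $3k/4$ terminals within $(L+1)\delta$.

Thus fewer than $k/4$ terminals are not out-good. They can be joined to out-good terminals by disjoint paths, of total length at most $\Lambda$. The same holds in the reversed graph, which defines *in-good* terminals. The distance from an out-good to an in-good terminal is at most $2(L+1)\delta$. The sum in (1) is therefore at most $4\Lambda+4k(L+1)\delta$, as required.

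For each $i$, choose a probability distribution on the simple paths from $w_i$ to $w_{i+1}$. Let $x(v)$ be the expected number of paths through $v$, and choose the distributions so as to minimize $\sum_ve^{x(v)}$. At the minimum, every path of positive probability is shortest for $\lambda(v)=e^{x(v)}$. Otherwise, moving a little probability to a shorter path would lower the sum.

By (1), $\sum_vx(v)\lambda(v)/\Lambda=O(L)$. The distribution $\lambda/\Lambda$ has entropy $\ln\Lambda-\sum_vx(v)\lambda(v)/\Lambda$, which is at most $\ln n$. Hence $\max_v x(v)\le\ln\Lambda=O(L)$. Draw the paths independently and apply the Chernoff bound at each vertex. ∎

**Proposition 4 (Crossings).** *Let $P$ and $Q$ be shortest paths for the same positive lengths. Take $p$ disjoint intervals of $P$ and $q$ disjoint intervals of $Q$. At most $3(p+q)$ pairs of intervals, one from each path, share a vertex.*

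*Proof.* We may assume that $p,q\ge1$ and that the intervals partition the paths. List the common vertices in the order of $P$.

Suppose that $u,v$ are consecutive in this list and that $u$ precedes $v$ on $Q$ as well. Then no common vertex $w$ lies between them on $Q$. Indeed, $Q$ would give $d(u,w)<d(u,v)$ and $d(w,v)<d(u,v)$, while on $P$ the vertex $w$ comes after $v$ or before $u$.

So the steps of the list that go forward on $Q$ use edge-disjoint stretches of $Q$. Along the list, the index of the $Q$-interval thus increases by at most $q-1$ in total, and hence decreases by at most $2(q-1)$ in total. The index of the $P$-interval changes at most $p-1$ times. ∎

### A.2 Segments

Take a simple graph on $N$ vertices, with degrees between $K/2$ and $2K$, in which every set of $b\le N/2$ vertices has at least $Kb/4$ outgoing edges. By the Chernoff bound, a random graph with edge probability $K/N$ has these properties. Assign distinct terminals to its at most $KN\le k$ edges.

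For each vertex in turn, list the terminals of its edges, so that consecutive entries of the resulting cyclic sequence are distinct. Apply Proposition 3 and concatenate the paths, each without its last vertex. This gives a closed walk in $G$, divided into $N$ *blocks*. Each block consists of between $K/2$ and $2K$ paths. Each assigned terminal starts two paths, in different blocks.

A *segment* will be an interval of positions of this walk. Two distinct segments *meet* if they share a vertex. Initially the segments are the blocks. As long as some segment meets more than $3D$ others, cut it after its shortest prefix that meets at least $D$ of them. Since $c\le D$, the remainder also meets at least $D$ of them. Later cuts do not lower these numbers.

In the end every segment meets at most $3D$ others, and it either is a whole block or meets at least $D$ others. Index the segments cyclically by $\mathbb Z_h$, where $N\le h\le cn\le n^2$.

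Two segments are *linked* if they contain the first positions of the two paths that start at some terminal. Linked segments meet. Define the symmetric weights
$$a(\sigma,\tau)=\frac{[\sigma,\tau\text{ meet}]}{D}+\frac{[\sigma,\tau\text{ are linked}]}{K}.$$
Then $a(\sigma,\tau)\le2/K$ and $\frac12\le\sum_\tau a(\sigma,\tau)\le5$.

For a set $X$ of segments, with complement $\bar X$, define:

- $a(X)=\sum_{\sigma\in X,\,\tau\notin X}a(\sigma,\tau)$;
- $t(X)$, the number of $\sigma$ such that exactly one of $\sigma,\sigma+1$ is in $X$;
- $b(X)$, the smaller of the numbers of blocks whose first segment is in $X$ and in $\bar X$.

**Proposition 5 (Expansion).** *We have $a(X)\ge b(X)/4-2t(X)$. If $t(X)\le K/100$, then also $a(X)\ge\min(|X|,|\bar X|,K)/100$.*

*Proof.* At most $t(X)$ blocks have segments on both sides, and each has at most $2K$ links. The first claim follows from the expansion of the graph on the blocks. It implies the second claim when $b(X)\ge K/8$.

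Otherwise one side, say $X$, lies within at most $K/8+t(X)\le K/4$ blocks. The blocks it touches contain $g\le2K\min(|X|,K/4)$ paths. On these paths, the segments of $X$ determine at most $|X|+g\le3K|X|$ intervals. By Proposition 4, the number of ordered pairs of segments of $X$ that meet is at most
$$6g\cdot3K|X|\le9K^3|X|\le D|X|/8.$$
A segment of $X$ that is a whole block is linked to at least $K/4$ segments outside $X$. Every other segment of $X$ meets at least $D$ segments. Hence $a(X)\ge|X|/4-|X|/8$. ∎

### A.3 Nets

A *net* $\mathcal N$ is a random set that contains each segment independently with probability $1/r$. Put $Z(\sigma)=\sum_{\nu\in\mathcal N}a(\sigma,\nu)$. By the Chernoff bound, except with probability $he^{-\Omega(K/r)}$, every $Z(\sigma)$ lies in $[1/(4r),10/r]$.

In that case, let $\pi(\sigma,\nu)=a(\sigma,\nu)/Z(\sigma)$ for $\nu\in\mathcal N$. Thus $\pi(\sigma,\cdot)$ is a probability distribution on the net segments that meet $\sigma$, and
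$$\frac{r\,a(\sigma,\nu)}{10}\le\pi(\sigma,\nu)\le\frac{8r}K,\qquad
\frac r{20}\le\sum_\sigma\pi(\sigma,\nu)\le20r,\qquad
\sum_{\sigma\in\mathcal N}\pi(\sigma,\nu)\le40.\tag{2}$$

For $Y\subseteq\mathcal N$, let $p_Y(\sigma)=\sum_{\nu\in Y}\pi(\sigma,\nu)$. Let $\mu(Y)$ be the average of $p_Y$ over the first segments of the $N$ blocks. This is a probability measure on $\mathcal N$.

Write $x\oplus y=x(1-y)+(1-x)y$, and define
$$\kappa(Y)=\sum_\sigma p_Y(\sigma)\oplus p_Y(\sigma+1)\;+\;r\sum_{\nu\in\mathcal N}1_Y(\nu)\oplus p_Y(\nu).$$
This is the cut function of an undirected weighted graph on $\mathcal N$. Each ordered pair $(\nu,\nu')$ contributes an edge of weight $\sum_\sigma\pi(\sigma,\nu)\pi(\sigma+1,\nu')+r\pi(\nu,\nu')$.

**Proposition 6 (Cuts of a net).** *With probability $1-O(1/n)$, the bounds (2) hold and, for all $Y\subseteq\mathcal N$:*

1. *if $\emptyset\ne Y\ne\mathcal N$, then $\kappa(Y)\ge r/40$;*
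2. *if $1/4\le\mu(Y)\le3/4$, then $\kappa(Y)=\Omega(N/L^5)$.*

*Proof.* For a set $X$ of segments, let $o_X(\nu)\le5$ be the total weight $a(\nu,\sigma)$ of the segments $\sigma$ on the other side of $X$ from $\nu$. The sum of $o_X$ over the net has mean $2a(X)/r$. It falls below half its mean with probability at most $e^{-a(X)/(20r)}$.

At most $2h^t$ sets have $t(X)=t$, and $a(X)=0$ when $t(X)=0$. So, for a large constant $C$, with probability $1-O(1/n)$ every $X$ satisfies
$$a(X)\le r\sum_{\nu\in\mathcal N}o_X(\nu)+CrL\,t(X).\tag{3}$$

Given $Y$, put $X=\{\sigma:p_Y(\sigma)\ge1/2\}$ and $e(\sigma)=|p_Y(\sigma)-1_X(\sigma)|$. We have $x\oplus y\ge\min(x,1-x)$. We also have $x\oplus y\ge1/2$ when $x$ and $y$ are on opposite sides of $1/2$. Therefore
$$\textstyle\sum_\sigma e(\sigma)\le\kappa(Y),\qquad t(X)\le2\kappa(Y).$$

Consider $\nu\in\mathcal N$. If $1_Y(\nu)\ne1_X(\nu)$, then $\nu$ contributes at least $r/2$ to the second part of $\kappa(Y)$, while $r\,o_X(\nu)\le5r$. If $1_Y(\nu)=1_X(\nu)$, then by (2)
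$$r\,o_X(\nu)\le10\sum_{\sigma:\,1_X(\sigma)\ne1_Y(\nu)}\pi(\sigma,\nu),$$
and these bounds add up to at most $10\sum_\sigma e(\sigma)$. So (3) gives
$$a(X)=O(rL\,\kappa(Y)).\tag{4}$$

For item 1, suppose $\kappa(Y)<r/40$ and take $\nu\in Y$. Then $\sum_{\sigma\notin X}\pi(\sigma,\nu)\le\sum_\sigma e(\sigma)<r/40$. By (2), $\sum_{\sigma\in X}\pi(\sigma,\nu)\ge r/40$, and so $|X|\ge K/320$. Taking $\nu\notin Y$ gives $|\bar X|\ge K/320$ in the same way. Proposition 5 yields $a(X)=\Omega(L^{10})$, whereas (4) yields $a(X)=O(L^9)$, a contradiction.

For item 2, we have $b(X)\ge N/4-\kappa(Y)$. Proposition 5 gives $a(X)\ge N/16-5\kappa(Y)$, and (4) concludes. ∎

### A.4 Windows

The *window* at $\sigma$ is the walk formed by the segments $\sigma,\sigma+1,\dots,\sigma+\ell$. Draw independent sets $I_1,\dots,I_J\subseteq\mathbb Z_h$, each containing every index independently with probability $1/r$. The windows at these indices are *sampled*, and we count them with multiplicity. Let $H$ be the set of their vertices.

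For $1\le j\le J$ and $1\le i\le\ell-1$, the set $\mathcal N_{j,i}=I_j+i$ is a net, and its segments lie in $H$. With probability $1-o(1)$, all $160J$ of these nets satisfy Proposition 6.

Fix one such net and a set $R$ of vertices. A segment is *mixed* if it has vertices both in and outside $R$. Let $Y^-$ be the set of net segments contained in $R$, and $Y^+$ the set of those that intersect $R$. Write $p^\pm=p_{Y^\pm}$ and define
$$f(\sigma)=p^-(\sigma)\bigl(2-p^+(\sigma+1)-p^+(\sigma+\ell)\bigr),\qquad g(\sigma)=\bigl(1-p^-(\sigma)\bigr)\,p^+(\sigma+\ell),$$
$$m=\sum_\sigma\bigl(p^+(\sigma)-p^-(\sigma)\bigr),\qquad T=m+\sum_\sigma f(\sigma).$$
Informally, $f$ detects windows that leave $R$, and $g$ detects windows that enter it.

By (2),
$$\tfrac r{20}\,|Y^+\setminus Y^-|\le m\le20r\,|Y^+\setminus Y^-|.\tag{5}$$
The walk is closed and $(1-x)y-x(1-y)=y-x$, so
$$\sum_\sigma g(\sigma)=m+\sum_\sigma p^-(\sigma)\bigl(1-p^+(\sigma+\ell)\bigr)\le T.\tag{6}$$

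We also claim that
$$\kappa(Y)\le822\,T\qquad\text{whenever }Y^-\subseteq Y\subseteq Y^+.\tag{7}$$
The first part of $\kappa(Y)$ equals $2\sum_\sigma p_Y(\sigma)(1-p_Y(\sigma+1))$. Each summand is at most $f(\sigma)+(p_Y-p^-)(\sigma)+(p^+-p_Y)(\sigma+1)$, so this part is at most $2T$.

For the second part, note that $p^+(\nu)=1$ if $\nu\in Y^-$, and $p^-(\nu)=0$ if $\nu\in\mathcal N\setminus Y^+$. An unmixed $\nu$ therefore has $1_Y(\nu)\oplus p_Y(\nu)\le p^+(\nu)-p^-(\nu)$. By (2) and (5), the second part is at most $41r\,|Y^+\setminus Y^-|\le820m$. This proves (7).

From (5), (7) and Proposition 6, we obtain an alternative:
$$\text{either }T=0\text{ and }Y^-=Y^+\in\{\emptyset,\mathcal N\},\qquad\text{or }T=\Omega(r).\tag{8}$$

**Proposition 7 (Uniform estimates).** *Let $q=(J-1)/r$. With probability $1-o(1)$, for every net $\mathcal N_{j,i}$ and every set $R$,*
$$\sum_{j'\ne j}\sum_{\sigma\in I_{j'}}f(\sigma)\ge q\sum_\sigma f(\sigma)-\frac{qT}2,\qquad
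\sum_{j'\ne j}\sum_{\sigma\in I_{j'}}g(\sigma)\le2qT.$$

*Proof.* Condition on a value of $I_j$ for which the net satisfies Proposition 6. The functions $f$ and $g$ then depend only on the pair $(Y^-,Y^+)$, and the other samples remain independent. If $T=0$, both functions vanish.

For an integer $\alpha\ge1$, consider the pairs with $(\alpha-1)r<T\le\alpha r$. By (7), Proposition 6 and cut counting, there are $n^{O(\alpha)}$ of them. By (8), each has $T=\Omega(\alpha r)$.

Both sums have independent terms in $[0,2]$. By the definition of $T$ and by (6), both have mean at most $qT$. Each inequality thus fails with probability $e^{-\Omega(qT)}=e^{-\Omega(\alpha L^2)}$. Take a union bound over the pairs, over $\alpha$ and over the nets. ∎

From now on, $\mu$ denotes the measure of the net $\mathcal N_{1,1}$. We regard it as a measure on $H$ by giving the mass of each segment to its first vertex.

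**Proposition 8 (Connectivity of the sample).** *Suppose that the conclusions of Propositions 6 and 7 hold for all the nets.*

1. *If $\Gamma$ intersects at most $2M$ segments, then $H\setminus\Gamma$ has a component of measure greater than $1/2$.*
2. *If $R\subseteq H$ is closed under transitions within $H$ and intersects a segment of $\mathcal N_{1,1}$, then $\mu(R)=1$.*

*Proof.* Let $R\subseteq H\setminus\Gamma$ be closed under transitions within $H\setminus\Gamma$. Let $z$ be the number of sampled windows that intersect $\Gamma$, and call the others *intact*. Once an intact window enters $R$, it stays in $R$. For every net, this has two consequences for an intact window at $\sigma$.

- We have $f(\sigma)=0$. Indeed, if $p^-(\sigma)>0$, then $\sigma$ has a vertex in $R$. The segments $\sigma+1$ and $\sigma+\ell$ then lie in $R$, and $p^+$ equals 1 on both.
- If one of its inner segments $\sigma+1,\dots,\sigma+\ell-1$ is mixed, then no other segment of the window is mixed. Moreover $\sigma$ avoids $R$ and $\sigma+\ell$ lies in $R$, so $g(\sigma)=1$.

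The first consequence and Proposition 7 give $q(T-m)-qT/2\le2z$. So, for every net,
$$T\le2m+4z/q.\tag{9}$$

Let $y_j$ be the number of intact windows of $I_j$ that have a mixed inner segment. Choose $j$ with $y_j$ least. There are 160 inner positions, so for some $i$ the net $\mathcal N_{j,i}$ has at most $y_j/160+z$ mixed segments. Apply to this net the second consequence, Proposition 7, (9) and (5):
$$\sum_{j'\ne j}y_{j'}\le2qT\le4qm+8z\le\frac{J-1}2\,y_j+80Jz\le\frac12\sum_{j'\ne j}y_{j'}+80Jz.$$
Hence all of $y_1,\dots,y_J$ are $O(Jz)$.

Return to the net $\mathcal N_{1,1}$. It has at most $y_1+z$ mixed segments, so (5) and (9) give
$$T=O(rJz).\tag{10}$$
For item 2, take $\Gamma=\emptyset$. Then $T=0$ and $Y^+\neq\emptyset$, so (8) shows that the whole net lies in $R$.

For item 1, we have $z\le2M(\ell+1)J$. Let $Y$ be the set of net segments whose first vertex is in $R$. By (7) and (10),
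$$\kappa(Y)=O(rJ^2M)=O(N/L^6).$$
By Proposition 6, $\mu(R)=\mu(Y)$ lies outside $[1/4,3/4]$. Also, (2) gives $\mu(\Gamma)\le2M\cdot20r/N=o(1)$.

Now add the components of $H\setminus\Gamma$ one at a time, in reverse topological order. Each union is closed, so its measure lies outside $[1/4,3/4]$. The measure starts at 0 and ends at $1-o(1)$. Some component therefore has measure greater than $1/2$. ∎

**Proposition 9 (Wide sets).** *If a fixed set $\Delta$ intersects more than $M$ segments, then $\Pr[\Delta\subseteq H]\le2^{-\Omega(k/L^{56})}$.*

*Proof.* Among the vertices of $\Delta$ on the walk, choose a maximal set of which no two lie in a common window. Every vertex of $\Delta$ on the walk then shares a window with a chosen vertex.

The windows through a given vertex comprise $O(c)$ segments, and each of these meets at most $3D$ others. So the number of chosen vertices is $\Omega(M/(cD))=\Omega(k/L^{56})$. They belong to $H$ independently, each with probability at most $c(\ell+1)J/r\le1/2$. ∎

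### A.5 Proof of Proposition 2

Take a path from $s_0$ to the closed walk that touches the walk only at its last vertex. Let $\sigma$ be a segment containing that vertex. Let $V_0$ be the set of vertices of this path, of $\sigma$ and of $\sigma+1$. This set does not depend on the sample, and it intersects at most $2(3D+1)\le M$ segments.

Apply Proposition 9 to those sets $\Gamma\setminus V_0$, with $\Gamma\in\mathcal F$, that intersect more than $M$ segments. Since $|\mathcal F|\le2^{k/L^{57}}$, with probability $1-o(1)$ none of them is contained in $H$. Fix a sample with this property for which the conclusions of Propositions 6 and 7 also hold.

Let $U$ be the set of vertices reachable from $s_0$ within $V_0\cup H$. It satisfies item 1. It contains the segment $\sigma+1$, which meets a segment of $\mathcal N_{1,1}$ because $Z(\sigma+1)>0$. Proposition 8(2), applied to $U\cap H$, gives $\mu(U)=1$.

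Let $\Gamma\in\mathcal F$ with $\Gamma\subseteq U$. Then $\Gamma\setminus V_0\subseteq H$, so $\Gamma$ intersects at most $2M$ segments. By Proposition 8(1), $H\setminus\Gamma$ has a component of measure greater than $1/2$. This component intersects $U$, and is therefore contained in $U$. This proves item 2. ∎
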